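\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\ave}{ave}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cI}{\mathcal I}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\sz}{\mathsf s}
\newcommand{\sv}{\mathsf v}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\epsilon}

\title{Debiased Inference for Multilayer Latent Space Models with Dependent Layers and Logarithmic Degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

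\begin{document}
\maketitle

\begin{abstract}
We study inference on the layer-specific connection matrices of a directed latent space model with $n$ nodes, $T$ layers, expected degrees of common order $d$, and degree effects with no low-rank structure. Existing limit theorems for these matrices under nonlinear links concern dense layers with independent edges. We allow sparse layers, non-canonical likelihoods, and arbitrary dependence among the edges that join the same two nodes. We assume bounded parameters, the usual eigengap conditions, a known analytic likelihood and $\log(nT)\le n^{1/3}$. Our estimator removes the incidental parameter bias to a diverging order. It attains the rate $(nd)^{-1/2}$ as soon as $d\ge C\log(nT)$. If $d/\log(nT)\to\infty$ and its variance is non-degenerate, it is asymptotically normal with a consistent standard error. For independent edges, this variance is the Cram\'er--Rao bound. Conversely, for $d\le c\log n$ no estimator attains the rate over this class of models. Thus, for polynomially many layers, $\log n$ is the exact order of the degree that is needed. For dense networks with $\log(nT)=o(n^{1/6})$, four derivatives of the log-likelihood suffice.
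\end{abstract}

\section{Introduction}

A multilayer network records several relations, or one relation at several times, on a fixed set of nodes. Latent space models \citep{hoff,zhang} describe such data through node positions shared by all layers and a small connection matrix for each layer. Comparing layers means comparing these matrices, and this requires a limit distribution for their estimators. The obstacle is an incidental parameter problem. With $n$ nodes of typical degree $d$, the standard error of a connection matrix has order $(nd)^{-1/2}$, while estimating the node parameters can create a bias of order $1/d$. The two are comparable in a dense network. When $d$ is logarithmic, every fixed power of $1/d$ exceeds the standard error.

For linear links, connection matrices have been studied by \citet{arroyo}, among others. For nonlinear links, \citet{he} estimate shared positions in the presence of time-varying degree effects, and \citet{kong} treat matrix factor models without such effects. \citet{li} obtain node-level limit theorems for a single network, allowing degrees of order $n^{\varepsilon}$ and certain forms of dependence.

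Two papers are closest to ours. \citet[Theorem 3]{liu} prove a debiased central limit theorem for connection matrices. They assume dense layers, independent edges, a canonical likelihood, and degree effects that have low rank and are orthogonal to the latent positions. The number of layers must satisfy $T\to\infty$ and $T^{1+\varepsilon}/n\to0$; a supplementary result covers polynomially large $T\gg n^{1+\varepsilon}$. They name general likelihoods and sparse layers as open directions. \citet{xie} remove the low-rank restriction for undirected networks. Their layers are again dense and independent, their log-likelihood is strongly concave, and $T$ grows slowly with $n$. Both papers compute the leading bias and subtract an estimate of it.

In this paper, we extend debiased inference to sparse and dependent layers. We keep the boundedness and eigengap conditions of \citet{liu}, take all layers to share one sparsity scale, and assume $\log(nT)\le n^{1/3}$. Degree effects need no low-rank structure, and $T$ may be fixed, comparable to $n$, or larger than every power of $n$. The edges joining two given nodes may depend on each other in any way, across layers and across directions. For analytic likelihoods, which need not be canonical or concave, we prove the following.
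\begin{enumerate}
\item The connection matrices are estimable at the rate $(nd)^{-1/2}$ when $d\ge C\log(nT)$ (Theorem~\ref{thm:exp}).
\item When $d/\log(nT)\to\infty$, studentized contrasts with non-degenerate variance are asymptotically standard normal (Theorem~\ref{thm:clt}). Their variance is the Cram\'er--Rao bound if the edges are independent (Proposition~\ref{prop:var}).
\item When $d\le c\log n$, the rate $(nd)^{-1/2}$ is missed by a power of $n$, already for a single Poisson layer (Theorem~\ref{thm:low}).
\end{enumerate}
For dense networks with $\log(nT)=o(n^{1/6})$, the limit theorem needs only four derivatives. This case includes the setting of Theorem 3 of \citet{liu}.

Our estimator uses no bias formula. It expands the solution of the score equation in rooted trees and evaluates each vertex of a tree on a separate fold of the data. Trees with independent data at their vertices were used by \citet{bjnw} to build higher-order orthogonal moment functions. Related corrections appear in \citet{robins} and \citet{kl}, and \citet{ck} use corrections of logarithmic order. We also borrow the treatment of identifiability constraints as a penalty from \citet{wang} and \citet{li}. What is new here is an analysis that works for networks, where the parameter has dimension of order $nT$, the folds are not identically distributed, and a node may have very few edges in each fold. Its main step is a second-moment bound for trees that loses no logarithmic factor. The lower bound uses moment matching, as in \citet{lns} and \citet{wy}.

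Section~\ref{sec:method} presents the model and the estimator, Section~\ref{sec:theory} states the results, and Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

\subsection{Notation and preliminaries}

Let $[n]=\{1,\dots,n\}$ and $\Omega=[n]^2\times[T]$, with generic element $\omega=(i,j,t)$. A \emph{dyad} is an unordered pair $\{i,j\}$, possibly with $i=j$. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\ave$ for the average over the indicated indices, or over $\Omega$ if none is indicated. For vector-valued functions on $\Omega$, put $\langle u,v\rangle=\ave u^\top v$, $\|u\|^2=\langle u,u\rangle$, $\|u\|_\infty=\max_\omega|u(\omega)|$, and
\[
\|u\|_{(t)}^2=\ave_{ij}|u(i,j,t)|^2,\qquad |u|_p=\frac1T\Big(\sum_{t}\|u\|_{(t)}^p\Big)^{1/p},\quad p\in\{1,2\}.
\]
Then $|u|_2\le|u|_1\le\|u\|=\sqrt T|u|_2$. Let $J_n=I_n-\one\one^\top/n$ and $L=\log(nT)$. The letters $c,C$ denote positive constants that may change between occurrences. They depend only on $k_1,k_2$ and on the constants in the assumptions, and never on $n,T,d$ or the order $K$ below.

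\section{Proposed Method}\label{sec:method}

\subsection{Model}

Following \citet{liu}, the edge from $i$ to $j$ in layer $t$ has marginal law
\begin{equation}\label{eq:model}
y_{ijt}\sim g_{ijt}(\cdot\mid x_{ijt}),\qquad x_{ijt}=\theta_i^\top\Lambda_t\phi_j+\beta_{it}+\alpha_{jt},
\end{equation}
where $g_{ijt}$ is known, $\theta_i\in\R^{k_1}$, $\phi_j\in\R^{k_2}$ and $\Lambda_t\in\R^{k_1\times k_2}$. Let $\Theta$ and $\Phi$ have rows $\theta_i^\top$ and $\phi_j^\top$. We write $\ell_\omega(x)=\log g_\omega(y_\omega\mid x)$ and mark true values by a star. Sparsity is described by a known scale $\rho\in(0,1]$, and $d=n\rho$. The main examples are
\begin{equation}\label{eq:ex}
\text{Bernoulli}\Big(\frac{\rho e^x}{1+\rho e^x}\Big),\qquad \text{Poisson}(\rho e^x),\qquad \text{Bernoulli}(\rho\Psi(x)),
\end{equation}
where $\Psi$ is real analytic with $0<\Psi<1$ and $\Psi'>0$, as for the probit link. In the first two, $\rho$ is needed only up to a constant factor, because changing it merely shifts $\beta$.

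\begin{assumption}\label{as:dep}
Either ($p=1$) the vectors $(y_{ijt},y_{jit})_{t\in[T]}$ are independent over dyads, or ($p=2$) the pairs $(y_{ijt},y_{jit})$ are independent over dyads and layers.
\end{assumption}

We call the index sets of these independent groups \emph{clusters}. Nothing is assumed about the joint law within a cluster. The case $p=1$ therefore permits reciprocity, serial dependence of any range, and even identical layers.

\subsection{Identifiability}

\begin{assumption}\label{as:id}
The true parameters satisfy the following, for a known constant $C_0\ge1$.
\begin{enumerate}
\item $\Theta^\top\one=0$, $\Phi^\top\one=0$, $\Theta^\top\Theta=nI_{k_1}$, $\Phi^\top\Phi=nI_{k_2}$, and $\ave_j\alpha_{jt}=0$ for every $t$.
\item $D_1=\ave_t\Lambda_t\Lambda_t^\top$ and $D_2=\ave_t\Lambda_t^\top\Lambda_t$ are diagonal with decreasing entries. These entries, and the gaps between them, are at least $1/C_0$.
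\item Every entry of $\Theta,\Phi,\Lambda_t,\alpha,\beta$ is at most $C_0$ in absolute value.
\end{enumerate}
\end{assumption}

Since $J_n(x_{ijt})_{ij}J_n=\Theta\Lambda_t\Phi^\top$, these conditions identify the parameters up to the signs of the columns of $\Theta$ and $\Phi$. Individual matrices $\Lambda_t$ may be singular.

It is convenient to view the parameter as a function on $\Omega$,
\[
\eta(i,j,t)=(\theta_i,\phi_j,\Lambda_t,\beta_{it},\alpha_{jt})\in\R^q,\qquad q=k_1+k_2+k_1k_2+2.
\]
Let $\cH$ be the linear space of all functions of this form, with inner product $\langle\cdot,\cdot\rangle$ and with no constraints imposed. Then $x_\omega=f(\eta(\omega))$ for a fixed cubic polynomial $f$. The derivative of $x$ in a direction $\delta\in\cH$ is $(\Gamma_\eta\delta)(\omega)=\nabla f(\eta(\omega))^\top\delta(\omega)$.

Let $h(\eta(\omega))$ list the entries of $\theta_i$ and $\phi_j$, the entries on and above the diagonal of $\theta_i\theta_i^\top-I$ and $\phi_j\phi_j^\top-I$, and the entries above the diagonal of $\Lambda_t\Lambda_t^\top$ and $\Lambda_t^\top\Lambda_t$. The equality constraints in Assumption~\ref{as:id} state that the penalty
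\[
Q(\eta)=\tfrac12|\ave h(\eta)|^2+\tfrac12\ave_t(\ave_j\alpha_{jt})^2
\]
vanishes at $\eta^*$.

\subsection{Estimation}

Let $w_\omega(x)$ be the Fisher information of $g_\omega(\cdot\mid x)$ divided by $\rho$. For a weight function $\xi$ on $\Omega$, define a self-adjoint operator on $\cH$ by
\begin{equation}\label{eq:H}
\langle\delta',H(\eta,\xi)\delta\rangle=\ave\{\xi\,w(f(\eta))\,(\Gamma_\eta\delta')(\Gamma_\eta\delta)\}+D^2Q(\eta)[\delta',\delta].
\end{equation}

Fix an order $K\ge1$ and a fraction $\kappa\in(0,1/2]$, and set $R=2K-1$. We use a fraction $\kappa$ of the dyads to compute a pilot estimator $\check\eta$, and split the others into folds $\mathcal D_1,\dots,\mathcal D_R$, indexed modulo $R$. Put $\xi_r(i,j,t)=R(1-\kappa)^{-1}1\{\{i,j\}\in\mathcal D_r\}$. The penalized score of fold $r$ and the associated scoring map are
\[
G_r(\eta)=\nabla\big[\rho^{-1}\ave\{\xi_r\,\ell(f(\eta))\}-Q(\eta)\big],\qquad F_r(\delta)=\delta+H(\check\eta,\xi_r)^{-1}G_r(\check\eta+\delta),
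\]
where the gradient is taken in $\cH$. Let $F_{r,m}=D^mF_r(0)/m!$, a symmetric $m$-linear map on $\cH$.

Given the pilot, the error $\eta^*-\check\eta$ is a fixed point of the expectation of every $F_r$. Substituting the Taylor series of these maps into one another expresses the error as a sum over trees. Let $\mathcal T$ be the set of rooted ordered trees with at most $R$ vertices, each having at most $K$ children. For $\tau\in\mathcal T$, number the vertices $0,1,\dots$ in depth-first order, starting from the root. If vertex $s$ has $m$ children, assign to it the value of $F_{r+s,m}$ at the values of those children. Let $W_r(\tau)\in\cH$ be the value of the root. For example, when $K=2$,
\[
\sum_{\tau\in\mathcal T}W_1(\tau)=F_{1,0}+F_{1,1}[F_{2,0}]+F_{1,1}\big[F_{2,1}[F_{3,0}]\big]+F_{1,2}[F_{2,0},F_{3,0}].
\]
Algorithm~\ref{alg} gives the full procedure, with $C_1=(k_1k_2+2)C_0^3$.

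\begin{algorithm}[ht]
\caption{Pilot estimation and tree correction.}\label{alg}
\begin{algorithmic}[1]
\State Assign the dyads independently to $\mathcal P_1$ and $\mathcal P_2$ with probability $\kappa/2$ each, and to $\mathcal D_1,\dots,\mathcal D_R$ with probability $(1-\kappa)/R$ each.
\State For each $t$, let $\tilde X_t$ maximize $\sum_{(i,j):\{i,j\}\in\mathcal P_1}\ell_{ijt}(X_{ij})$ over matrices of rank at most $k_1+2$ with entries in $[-C_1,C_1]$. Put $\tilde X_t^c=J_n\tilde X_tJ_n$.
\State Let $\tilde\Theta/\sqrt n$ and $\tilde\Phi/\sqrt n$ hold the $k_1$ and $k_2$ leading eigenvectors of $\sum_t\tilde X_t^c\tilde X_t^{c\top}$ and $\sum_t\tilde X_t^{c\top}\tilde X_t^c$. Put $\check\Lambda_t=\tilde\Theta^\top\tilde X_t^c\tilde\Phi/n^2$, $\tilde\beta_t=\tilde X_t\one/n$ and $\tilde\alpha_t=J_n\tilde X_t^\top\one/n$. Then truncate all entries of these estimates to $[-C_0,C_0]$.
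\State For each $(i,t)$, let $(z_{it},\check\beta_{it})$ maximize $\sum_{j:\{i,j\}\in\mathcal P_2}\ell_{ijt}(z^\top\tilde\phi_j+\beta+\tilde\alpha_{jt})$ over $(z,\beta)\in[-C_1,C_1]^{k_2+1}$. Put $\check\theta_i=(\sum_t\check\Lambda_t\check\Lambda_t^\top)^{-1}\sum_t\check\Lambda_tz_{it}$. Obtain $\check\alpha_{jt}$ and $\check\phi_j$ by exchanging rows and columns. This defines $\check\eta$.
\State Return $\hat\eta=\check\eta+R^{-1}\sum_{r=1}^R\sum_{\tau\in\mathcal T}W_r(\tau)$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
There are at most $4^R$ trees, so the cost of Step 5 is polynomial in $nT$ when $K=O(L)$. Step 2 is a non-convex low-rank likelihood problem, as is the first step of \citet{liu}. The theory uses the pilot only through the error bound of Lemma~\ref{lem:pilot}. Inverses that do not exist may be defined arbitrarily.
\end{remark}

Changing the sign of a column of $\tilde\Theta$ or $\tilde\Phi$ changes the corresponding signs in $\check\eta$ and $\hat\eta$, because this operation is an isometry of $\cH$ that preserves $f$ and $Q$. All results refer to the signs that bring $\tilde\Theta$ and $\tilde\Phi$ closest to the truth. As in \citet{liu}, the targets are therefore defined up to these signs.

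\section{Theory}\label{sec:theory}

\subsection{A linear expansion of the estimator}

Let $\mathcal X$ be the interval $|x|\le(k_1+k_2+2)C_0C_1$.

\begin{assumption}\label{as:lik}
There is a constant $M\ge1$ such that the following hold for all $\omega\in\Omega$ and $x\in\mathcal X$.
\begin{enumerate}
\item $\E\{\ell_\omega(x_\omega^*)-\ell_\omega(x)\}\ge\rho(x-x_\omega^*)^2/M$.
\item $|\ell_\omega^{(m)}(x)|\le m!M^mZ_\omega$ for $1\le m\le K+2$, where $Z_\omega\ge0$ is a function of $y_\omega$ with $\E Z_\omega^s\le s!M^s\rho$ for all integers $s\ge1$.
\item $w_\omega$ is $M$-Lipschitz on $\mathcal X$, and $-\E\ell_\omega''(x_\omega^*)=\rho w_\omega(x_\omega^*)$.
\end{enumerate}
\end{assumption}

It follows that $\E\ell_\omega'(x_\omega^*)=0$ and $c\le w_\omega(x_\omega^*)\le C$. The second derivative may be random and may change sign.

\begin{remark}
The models in \eqref{eq:ex} satisfy Assumption~\ref{as:lik} for all $K$ and $\rho$ with a single $M$. Indeed, $\ell_\omega'$ is analytic and bounded by $C(y_\omega+\rho)$ on a fixed complex neighborhood of $\mathcal X$, so Cauchy's estimates give condition 2. Condition 1 holds because the Kullback--Leibler divergence dominates the squared Hellinger distance. Condition 3 is the information identity.
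\end{remark}

We study linear functionals $\langle a,\eta\rangle$ with non-random $a\in\cH$. A \emph{connection contrast} is a functional $\sum_t\tr(B_t^\top\Lambda_t)$. For it, $a$ has $\Lambda$-block $TB_t$ and $|a|_p=(\sum_t|B_t|^p)^{1/p}$. In particular, $|a|_p=1$ for a single entry of $\Lambda_t$. Write $\Gamma=\Gamma_{\eta^*}$ and $H=H(\eta^*,1)$, and define
\begin{equation}\label{eq:S}
S_e(a)=\frac1{ndT}\sum_{\omega\in e}\ell_\omega'(x_\omega^*)\,(\Gamma H^{-1}a)(\omega),\qquad S(a)=\sum_eS_e(a),\qquad\sigma^2(a)=\Var S(a),
\end{equation}
where $e$ runs over clusters. The terms $S_e(a)$ are independent and centered.

\begin{theorem}\label{thm:exp}
Suppose Assumptions~\ref{as:dep}--\ref{as:lik} hold, $L\le n^{1/3}$ and $1\le K\le L+1$. There are constants $c,C$ such that, if $\eps:=\{L/(\kappa d)\}^{1/2}\le c$, then the following holds for an event $\cE$ of probability at least $1-C/(nT)$. For every $a\in\cH$, we have $\sigma(a)\le C|a|_p/\sqrt{nd}$ and
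\[
\Big(\E\big[\{\langle a,\hat\eta-\eta^*\rangle-S(a)\}^21_{\cE}\big]\Big)^{1/2}\le C(\sqrt\kappa+\eps)\frac{|a|_p}{\sqrt{nd}}+(C\eps)^{K+1}|a|_1.
\]
If $K=\lceil L\rceil$, the last term can be omitted. In particular, with $K=\lceil L\rceil$, $\kappa=1/2$ and $d\ge CL$, we have $|\hat\Lambda_t-\Lambda_t^*|=O_p((nd)^{-1/2})$ for each $t$.
\end{theorem}

\subsection{Debiased inference for connection matrices}

\subsubsection{Asymptotic normality and efficiency}

Define $\hat S_e(a)$ as in \eqref{eq:S}, with $\check\eta$ in place of $\eta^*$ throughout. Let $\hat\sigma^2(a)=\sum_e\hat S_e(a)^2$, where the sum runs over the clusters outside $\mathcal P_1\cup\mathcal P_2$. In asymptotic statements $n\to\infty$, and $T$, $d$, $a$ and the true parameters may depend on $n$.

\begin{theorem}\label{thm:clt}
Suppose Assumptions~\ref{as:dep}--\ref{as:lik} hold, $L\le n^{1/3}$, $d/L\to\infty$ and $\kappa=(L/d)^{1/5}$. Suppose also that one of the following holds:
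\begin{enumerate}
\item[(A)] $K=\lceil L\rceil$;
\item[(B)] $K=2$, $\rho=1$, $L=o(n^{1/6})$ and $|a|_1=O(|a|_p)$.
\end{enumerate}
If $a\ne0$ and $\sqrt{nd}\,\sigma(a)/|a|_p$ is bounded away from zero, then
\[
\frac{\hat\sigma(a)}{\sigma(a)}\xrightarrow{p}1\qquad\text{and}\qquad\frac{\langle a,\hat\eta-\eta^*\rangle}{\hat\sigma(a)}\xrightarrow{d}N(0,1).
\]
\end{theorem}

Some condition on the variance is unavoidable. For instance, the normalization forces the off-diagonal entries of $\Lambda_1$ to vanish when $T=1$. We verify the condition under the following requirement.
\begin{itemize}
\item[(N)] In each cluster, the smallest eigenvalue of the covariance matrix of the scores $\ell_\omega'(x_\omega^*)$ is at least $c_0\rho$, for a constant $c_0>0$.
\end{itemize}
Let $\cI=H-D^2Q(\eta^*)$, and let $\cN=\ker D^2Q(\eta^*)$ be the tangent space of the constraints. For independent edges the Fisher information is $ndT\cI$, so the Cram\'er--Rao bound for $\langle a,\eta\rangle$ is
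\[
V(a)=\frac1{ndT}\sup_{0\ne\delta\in\cN}\frac{\langle a,\delta\rangle^2}{\langle\delta,\cI\delta\rangle}.
\]
For a connection contrast, let $V_0(a)$ be the corresponding bound when $\Theta^*$ and $\Phi^*$ are known and the degree effects are unknown.

\begin{proposition}\label{prop:var}
Suppose Assumptions~\ref{as:dep}--\ref{as:lik} hold.
\begin{enumerate}
\item If all edges are independent and $\E\ell_\omega'(x_\omega^*)^2=\rho w_\omega(x_\omega^*)$, then $\sigma^2(a)=V(a)$.
\item Under (N), $\sigma^2(a)\ge cV(a)$.
\item For a connection contrast, $c|a|_2^2\le nd\,V_0(a)\le C|a|_2^2$ and
\[
|V(a)^{1/2}-V_0(a)^{1/2}|\le C|a|_1/\sqrt{ndT}.
\]
\end{enumerate}
\end{proposition}

Thus, for independent edges and $T\to\infty$, a connection matrix is estimated as accurately as if the latent positions were known.

\begin{corollary}\label{cor:entry}
Suppose (N) and the conditions of Theorem~\ref{thm:clt} that do not involve $a$ hold. There is a constant $T_0$ such that the conclusions of Theorem~\ref{thm:clt} hold for
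\begin{enumerate}
\item every entry of $\Lambda_t$, if $T\ge T_0$, and every diagonal entry of $\Lambda_1$, if $T=1$;
\item every coordinate of $\theta_i$ and $\phi_j$, if $p=2$ and (A) holds.
\end{enumerate}
The standard errors have order $(nd)^{-1/2}$ and $(dT)^{-1/2}$, respectively.
\end{corollary}

\begin{remark}
The hypotheses of Theorem 3 of \citet{liu} imply those of part 1 in case (B), for large $n$. To see this, move the mean of $\alpha_t$ into $\beta_t$, and take $Z_\omega=|\ell_\omega'(x_\omega^*)|+C$ and $w_\omega=-\ell_\omega''$. Their independence assumption and Fisher identity give (N). Our variance is the bound for the larger model with free degree effects. We do not claim that it is below theirs when the degree effects do have low rank.
\end{remark}

\subsubsection{Testing the equality of two layers}

Fix $t\ne t'$. For $B\in\R^{k_1\times k_2}$, let $a_B$ represent $\tr\{B^\top(\Lambda_t-\Lambda_{t'})\}$. Let $\hat\Sigma$ be the matrix of the quadratic form $\operatorname{vec}(B)\mapsto\hat\sigma^2(a_B)$, and put $\hat\delta=\operatorname{vec}(\hat\Lambda_t-\hat\Lambda_{t'})$.

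\begin{corollary}\label{cor:test}
Suppose (N) and the conditions of Theorem~\ref{thm:clt} that do not involve $a$ hold, and $T\ge2$. If $\Lambda_t^*=\Lambda_{t'}^*$, then $\hat\delta^\top\hat\Sigma^{-1}\hat\delta\xrightarrow{d}\chi^2_{k_1k_2}$.
\end{corollary}

The statistic does not depend on the column signs. With $p=1$ it accounts for the correlation between the two layers, which matters when they are consecutive observations of one network.

\subsection{Necessity of logarithmic degrees}

\begin{theorem}\label{thm:low}
Let $k_1=k_2=1$, let $C_0\ge9$, and let $n$ be even. Let $\mathcal M$ be the set of distributions with Poisson$(\rho e^{x_{ijt}})$ edges that satisfy Assumption~\ref{as:id} and Assumption~\ref{as:dep} with $p=1$. For every $\zeta\in(0,1/2)$ there is $c_\zeta>0$ such that, for any $T\ge1$ and $d\le c_\zeta\log n$,
\[
\liminf_{n\to\infty}\ \inf_{\hat\Lambda}\ \sup_{\Pp\in\mathcal M}\Pp\Big(\min_\pm|\hat\Lambda\pm\Lambda_1^*|>n^{-\zeta}\Big)\ge\frac12.
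\]
The infimum is over all estimators, including randomized ones.
\end{theorem}

For $T\le n^{O(1)}$, Theorems~\ref{thm:exp} and \ref{thm:low} locate the threshold for the rate $(nd)^{-1/2}$ at $d\asymp\log n$. The lower bound uses identical layers. It does not rule out smaller degrees when there are many independent layers.

\section{Conclusions}\label{sec:concl}

Correcting the bias to a diverging order extends inference on connection matrices from dense, independent layers to dependent layers whose degrees grow faster than $\log(nT)$. For polynomially many layers, logarithmic degrees are both necessary and sufficient for the parametric rate over the class considered.

Several questions remain. We have not treated layers with different orders of sparsity, repeated eigenvalues in $D_1$ or $D_2$, or efficiency under dependence. The constants in the upper and lower thresholds do not match. Our results are theoretical, and the finite-sample behavior of the estimator has yet to be examined.

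\appendix
\section*{Appendix: Proofs}

In Sections~\ref{sec:pilot}--\ref{sec:trees} we work under the conditions of Theorem~\ref{thm:exp}. The bound $\eps\le c$ forces $n$ to be large. Note also that $R\le CL$, so $\sqrt{R/d}\le C\eps$.

\section{The pilot estimator}\label{sec:pilot}

\begin{lemma}\label{lem:oracle}
Let $\mathcal J\subset\Omega$ lie in one layer. Sample the dyads independently of each other and of the data, with a common probability in $[\kappa/2,\kappa]$, and let $\chi_\omega$ indicate that the dyad of $\omega$ is sampled. Let $\mathcal C\subset\mathcal X^{\mathcal J}$ be compact and non-random, with an $n^{-3}$-net in the maximum norm of size at most $e^\lambda$, where $\lambda\ge L$. With probability at least $1-Ce^{-3\lambda}$, every maximizer $\hat x$ of $\sum_{\mathcal J}\chi_\omega\ell_\omega(x_\omega)$ over $\mathcal C$ satisfies
\[
|\hat x-x^*|^2\le C\min_{x\in\mathcal C}|x-x^*|^2+C\lambda/(\kappa\rho).
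\]
\end{lemma}

\begin{proof}
Put $\mathcal L(x)=\sum_{\mathcal J}\chi_\omega\{\ell_\omega(x_\omega^*)-\ell_\omega(x_\omega)\}$. By Assumption~\ref{as:lik}, $\E\mathcal L(x)\asymp\kappa\rho|x-x^*|^2$. For $s\ge2$, the $s$th absolute moment of a summand is at most $s!C^s\kappa\rho(x_\omega-x_\omega^*)^2$. Group the summands by dyad, at most two in each. Bernstein's inequality gives, with probability at least $1-2e^{-4\lambda}$,
\[
|\mathcal L(x)-\E\mathcal L(x)|\le C\sqrt{\kappa\rho\lambda}\,|x-x^*|+C\lambda\le\tfrac12\E\mathcal L(x)+C\lambda.
\]
Take a union bound over the net. With probability at least $1-e^{-3\lambda}$ we also have $\sum_{\mathcal J}Z_\omega\le C(n^2+\lambda)$. Moving to the nearest net point then changes $\mathcal L$ and $\E\mathcal L$ by at most $C\lambda$. Hence, for all $x\in\mathcal C$,
\[
\tfrac12(\E\mathcal L)(\hat x)-C\lambda\le\mathcal L(\hat x)\le\mathcal L(x)\le\tfrac32\E\mathcal L(x)+C\lambda.\qedhere
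\]
\end{proof}

\begin{lemma}\label{lem:pilot}
With probability at least $1-C/(nT)$, $\|\check\eta-\eta^*\|_\infty\le C\eps$.
\end{lemma}

\begin{proof}
The feasible set in Step 2 contains $X_t^*=(x_{ijt}^*)_{ij}$. Discretizing the factors of a singular value decomposition gives a net with $\lambda=CnL$. By Lemma~\ref{lem:oracle}, $|\tilde X_t-X_t^*|\le Cn\eps$ for all $t$.

The matrix $(n^2T)^{-1}\sum_t\tilde X_t^c\tilde X_t^{c\top}$ is therefore within $C\eps$ of $n^{-1}\Theta^*D_1\Theta^{*\top}$, and similarly for $\Phi$. Up to sign, a unit eigenvector moves by at most $2^{3/2}$ times the norm of a perturbation divided by its eigengap \citep{yu}. Thus, for all $t$,
\[
|\tilde\Theta-\Theta^*|+|\tilde\Phi-\Phi^*|+|\tilde\alpha_t-\alpha_t^*|+|\tilde\beta_t-\beta_t^*|\le C\sqrt n\eps,\qquad|\check\Lambda_t-\Lambda_t^*|\le C\eps.
\]
Truncation preserves these bounds.

Let $\mathcal J_i=\{j:\{i,j\}\notin\mathcal P_1\}$ and $\psi_j=(\phi_j^{*\top},1)^\top$. The matrix $n^{-1}\sum_{j\in\mathcal J_i}\psi_j\psi_j^\top$ has mean $(1-\kappa/2)I$. By Hoeffding's inequality it is at least $I/2$ for all $i$, except with probability $Cne^{-cn}$.

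Now condition on $\mathcal P_1$ and its data. Each remaining dyad falls in $\mathcal P_2$ independently, with probability in $[\kappa/2,\kappa]$. Apply Lemma~\ref{lem:oracle} to Step 4, with $\mathcal J=\{(i,j,t):j\in\mathcal J_i\}$ and $\lambda=CL$. The candidate $(\Lambda_t^{*\top}\theta_i^*,\beta_{it}^*)$ has squared error at most $Cn\eps^2$, and hence so does the maximizer. Replacing $\tilde\phi_j,\tilde\alpha_{jt}$ by their true values adds at most $Cn\eps^2$. The lower bound on the Gram matrix then yields
\[
|z_{it}-\Lambda_t^{*\top}\theta_i^*|+|\check\beta_{it}-\beta_{it}^*|\le C\eps.
\]
A union bound makes this hold for all $(i,t)$. Since $D_1\succeq I/C_0$, we get $|\check\theta_i-\theta_i^*|\le C\eps$. The argument for columns is the same.
\end{proof}

\section{The information operator}\label{sec:info}

In this section we omit stars, and write $\delta=(\dot\theta_i,\dot\phi_j,\dot\Lambda_t,\dot\beta_{it},\dot\alpha_{jt})$ for $\delta\in\cH$. There is an orthogonal decomposition $\delta=\delta^0+\sum_t\delta^t$, where $\delta^0$ holds $(\dot\theta,\dot\phi)$ and $\delta^t$ holds the parameters of layer $t$. Each block depends on at most one of $i$ and $j$, so
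\begin{equation}\label{eq:spike}
|\delta(i,j,t)|\le\sqrt n\,\|\delta\|_{(t)}.
\end{equation}

Let $\Pi$ be the orthogonal projection onto $\cH$. It averages each block over the indices on which that block may not depend. For a scalar function $\varphi$, let $\cA\varphi$ be the sum of six functions: $\ave_i\varphi$, $\ave_j\varphi$, $\ave_{ij}\varphi$, and their averages over $t$. Then $|\Pi u|\le\cA|u|$ pointwise.

Suppose that $\xi\ge0$ has all row and column averages at most $2$. Then $\ave_{ij}\xi|\delta|^2\le2\|\delta\|_{(t)}^2$ for $\delta\in\cH$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:A}
\|\cA(1+\xi)\|_\infty\le C,\qquad\big\|\cA\{(1+\xi)|\delta|\}\big\|_{(t)}\le C(\|\delta\|_{(t)}+|\delta|_1).
\end{equation}

For an operator $P$ on $\cH$, let $\|P\|_\infty$ be its norm induced by $\|\cdot\|_\infty$. Let $\|P\|_\circ$ be the largest over $t$ of its norms induced by $\|\cdot\|_{(t)}+|\cdot|_1$. Both are submultiplicative. The norms induced by $|\cdot|_1$, $|\cdot|_2$ and $\max_t\|\cdot\|_{(t)}$ are at most $2\|P\|_\circ$. If $\|P\delta\|_{(t)}\le b(\|\delta\|_{(t)}+|\delta|_1)$ for all $t$ and $\delta$, then $\|P\|_\circ\le3b$.

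\begin{lemma}\label{lem:H}
We have $\langle\delta,H\delta\rangle\ge c\|\delta\|^2$ and $\|H^{-1}\|_\circ+\|H^{-1}\|_\infty\le C$.
\end{lemma}

\begin{proof}
\emph{Coercivity.} Put $\varsigma^2=\langle\delta,H\delta\rangle$. Since the constraints hold at the truth,
\[
\varsigma^2\ge c\|\Gamma\delta\|^2+|\ave Dh(\eta)\delta|^2+\ave_t(\ave_j\dot\alpha_{jt})^2,
\]
where
\[
\Gamma\delta=\dot\theta_i^\top\Lambda_t\phi_j+\theta_i^\top\Lambda_t\dot\phi_j+\theta_i^\top\dot\Lambda_t\phi_j+\dot\beta_{it}+\dot\alpha_{jt}.
\]
By regression, write $\dot\theta_i=u_0+U_1\theta_i+\theta_i^\perp$ and $\dot\phi_j=v_0+U_2\phi_j+\phi_j^\perp$. The penalty shows that $u_0$, $v_0$, $U_1+U_1^\top$ and $U_2+U_2^\top$ are $O(\varsigma)$.

View $\Gamma\delta$ as a matrix in each layer. Projecting it on the left onto $\operatorname{span}(\one,\Theta)^\perp$ and on the right onto $\operatorname{span}(\Phi)$ leaves $\theta_i^{\perp\top}\Lambda_t\phi_j$. Hence $\ave_i\theta_i^{\perp\top}D_1\theta_i^\perp=O(\varsigma^2)$, and likewise for $\phi^\perp$. Projecting onto $\operatorname{span}(\Theta)$ and $\operatorname{span}(\Phi)$ gives
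\[
\ave_t|\dot\Lambda_t+U_1^\top\Lambda_t+\Lambda_tU_2|^2=O(\varsigma^2).
\]
It follows that
\[
\ave_t(\dot\Lambda_t\Lambda_t^\top+\Lambda_t\dot\Lambda_t^\top)=U_1D_1-D_1U_1+O(\varsigma).
\]
The off-diagonal entries on the left are $O(\varsigma)$ by the penalty. The gaps in $D_1$, together with the bound on $U_1+U_1^\top$, give $U_1=O(\varsigma)$. In the same way, $U_2=O(\varsigma)$.

So the blocks $\dot\theta,\dot\phi,\dot\Lambda$ have norm $O(\varsigma)$, and therefore so does $\dot\beta+\dot\alpha$. The function $\dot\alpha_{jt}-\ave_j\dot\alpha_{jt}$ is orthogonal to all functions of $(i,t)$, and the penalty controls $\ave_j\dot\alpha_{jt}$. Hence $\|\delta\|=O(\varsigma)$.

\emph{Layerwise bound.} Let $H\delta=z$. Coercivity gives $\langle\delta^t,H\delta^t\rangle\ge cT^{-1}\|\delta^t\|_{(t)}^2$. On layer $t$ we have $\delta-\delta^t=\delta^0$, and $\|\delta^0\|\le|\delta|_1$. Also $|\ave Dh(\eta)u|\le C|u|_1$ for all $u$. Therefore
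\[
|\langle\delta^t,H(\delta-\delta^t)\rangle|\le CT^{-1}\|\delta^t\|_{(t)}|\delta|_1.
\]
Taking the inner product of $H\delta=z$ with $\delta^t$ yields
\begin{equation}\label{eq:layer}
\|\delta\|_{(t)}\le C(\|z\|_{(t)}+|\delta|_1).
\end{equation}
Since $|\delta|_1\le\|\delta\|\le C\|z\|$, the operator $H^{-1}$ is bounded in $\max_t\|\cdot\|_{(t)}$. Let $v$ be the projection onto $\cH$ of the function equal to $\delta/\|\delta\|_{(t)}$ on layer $t$, with $0/0=0$. Then $\max_t\|v\|_{(t)}\le2$, so
\[
|\delta|_1=\langle v,\delta\rangle=\langle H^{-1}v,z\rangle\le C|z|_1.
\]
Inserting this in \eqref{eq:layer} gives $\|H^{-1}\|_\circ\le C$.

\emph{Uniform bound.} Let $\|z\|_\infty\le1$, so that $\max_t\|\delta\|_{(t)}\le C$ and, in particular, $|\dot\Lambda_t|\le C$. Fix $i$ and put $\gamma_{jt}=\dot\theta_i^\top\Lambda_t\phi_j+\dot\beta_{it}$. In the coordinates $\beta_{it}$ and $\theta_i$ of $H\delta=z$, the penalty and the averages involving $\dot\phi,\dot\Lambda,\dot\alpha$ are $O(1)$. With $w_{ijt}$ evaluated at the truth, this leaves
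\[
\ave_jw_{ijt}\gamma_{jt}=O(1)\ \text{ for each }t,\qquad\ave_{jt}w_{ijt}\gamma_{jt}\Lambda_t\phi_j=O(1).
\]
Multiply these equations by $\dot\beta_{it}$ and $\dot\theta_i^\top$, average the first over $t$, and add. We obtain
\[
c(\dot\theta_i^\top D_1\dot\theta_i+\ave_t\dot\beta_{it}^2)\le\ave_{jt}w_{ijt}\gamma_{jt}^2\le C(|\dot\theta_i|+\ave_t|\dot\beta_{it}|).
\]
Hence $|\dot\theta_i|\le C$, and the first equation gives $|\dot\beta_{it}|\le C$. Columns are treated in the same way.
\end{proof}

We will use the following description of the penalty. Apart from a term that is linear in $\eta$, its gradient is $\Pi\{Dh(\eta)^\top\ave h(\eta)\}$, and $h$ is quadratic. So $D^m\nabla Q=0$ for $m\ge4$. For $m\in\{2,3\}$ and bounded $\eta$,
\begin{equation}\label{eq:Q}
D^m\nabla Q(\eta)[\delta_1,\dots,\delta_m]=\Pi\Big\{\sum\ave_{\omega'}\mathsf q_{\omega,\omega'}[\delta_1(\omega_1),\dots,\delta_m(\omega_m)]\Big\}.
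\end{equation}
Here the sum is over $(\omega_1,\dots,\omega_m)\in\{\omega,\omega'\}^m$, and each $\mathsf q$ is a multilinear map with bounded coefficients.

\begin{lemma}\label{lem:P}
There is an event $\cE$ of probability at least $1-C/(nT)$, determined by the split and the pilot data, on which $\|\check\eta-\eta^*\|_\infty\le C\eps$ and all row and column averages of every $\xi_r$ are at most $2$. On $\cE$, the operators $P_r=H(\check\eta,\xi_r)^{-1}$ satisfy
\[
\|P_r\|_\circ+\|P_r\|_\infty\le C,\qquad\|P_r-H^{-1}\|_\circ\le C(\sqrt\kappa+\eps),
\]
and $\|H(\check\eta,1)^{-1}-H^{-1}\|_\circ\le C\eps$.
\end{lemma}

\begin{proof}
For each $r$, the weights $\xi_r$ are independent over dyads, have mean $1$, and lie in $[0,2R]$. By Chernoff's bound, a given row or column average exceeds $2$ with probability at most $e^{-cn/R}$. This is small enough for a union bound, since $n/R\ge cn^{2/3}$.

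Let $E_r=H(\eta^*,\xi_r)-H$ and $\gamma=L/\sqrt n$. On the restriction of $\cH$ to layer $t$, with norm $\|\cdot\|_{(t)}$, the form $\ave_{ij}w(\Gamma\delta)^2$ is a sum over dyads of positive semidefinite forms. Each has norm at most $C/n$ by \eqref{eq:spike}, and their sum has norm at most $C$.

We use the matrix Bernstein inequality \citep{tropp}. For independent centered self-adjoint matrices $Y_k$ of order $N$, with $\|Y_k\|\le b$ and $\|\sum\E Y_k^2\|\le v$, it states that
\[
\Pp\Big(\Big\|\sum Y_k\Big\|>s\Big)\le2N\exp\{-s^2/(2v+2bs/3)\}.
\]
Multiply the dyad forms by $\xi_r-1$. Then $N\le qn$ and $b,v\le CR/n$. With probability at least $1-C/(nT)$ the resulting sum has norm at most $C\gamma$ for all $r$ and $t$, so that
\[
|\langle\delta',E_r\delta\rangle|\le C\gamma\ave_t\|\delta'\|_{(t)}\|\delta\|_{(t)}\qquad\text{for all }\delta,\delta'\in\cH.
\]
Taking $\delta'=(E_r\delta)^0$ and $\delta'=(E_r\delta)^t$ gives $\|E_r\|_\circ\le C\gamma$. Moreover, $\|E_r\|_\infty\le C$ by \eqref{eq:A}.

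Since $\gamma\le n^{-1/6}$, the series $(H+E_r)^{-1}=\sum_{k\ge0}(-H^{-1}E_r)^kH^{-1}$ converges, and its sum is within $C\gamma$ of $H^{-1}$ in $\|\cdot\|_\circ$. The terms with $k\le2$ are bounded in $\|\cdot\|_\infty$. By \eqref{eq:spike}, the remaining terms have total $\|\cdot\|_\infty$ norm at most $C\sqrt n\gamma^3\le C$.

On the event of Lemma~\ref{lem:pilot}, for $\xi=\xi_r$ or $\xi=1$, formulas \eqref{eq:H} and \eqref{eq:Q} give the pointwise bound
\[
|\{H(\check\eta,\xi)-H(\eta^*,\xi)\}\delta|\le C\eps\,\cA\{(1+\xi)|\delta|\}.
\]
By \eqref{eq:A}, this perturbation has size $C\eps$ in both operator norms. A second Neumann series completes the proof, because $\gamma\le(L/n)^{1/4}\le(\sqrt\kappa\,\eps)^{1/2}\le\sqrt\kappa+\eps$.
\end{proof}

\section{Trees and the proof of Theorem~\ref{thm:exp}}\label{sec:trees}

Until the last step of this section, we condition on the split and the pilot data, and assume that $\cE$ holds. The conditional expectation is denoted by $\E_0$. The data in different folds are then independent and keep their original laws. For a random $u\in\cH$, define
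\[
\bar u(\omega)=\{\E_0|u(\omega)|^2\}^{1/2},\qquad\sz(u)=\|\bar u\|_\infty,\qquad\sv(u)=\sqrt{\frac{nd}R}\sup_{a\in\cH,\,|a|_p\le1}\{\Var_0\langle a,u\rangle\}^{1/2},
\]
and $\|u\|_\star=\sz(u)+\eps\,\sv(u)$. In $\sz$, the maximum is taken outside the expectation. This is why no logarithm is lost below.

\begin{lemma}\label{lem:noise}
Let $Y_\omega\in\R^q$, for $\omega$ in fold $r$, be centered and uncorrelated between clusters, with $\E_0|Y_\omega|^2\le\rho\upsilon^2$. Then $u=\Pi(\rho^{-1}\xi_rY)$ satisfies $\sz(u)\le C\upsilon\sqrt{R/d}$ and $\sv(u)\le C\upsilon$.
\end{lemma}

\begin{proof}
The entries of a row belong to different dyads, so
\[
\E_0|\ave_j\rho^{-1}\xi_rY|^2\le\upsilon^2\rho^{-1}n^{-2}\sum_j\xi_r^2\le4\upsilon^2R/d.
\]
The same holds for columns. Every block of $u$ is an average of such quantities, so Minkowski's inequality bounds $\sz(u)$.

Next, $\langle a,u\rangle=\ave_tA_t$ with $A_t=\ave_{ij}\rho^{-1}\xi_ra^\top Y$. A dyad has at most two entries in a layer, whence
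\[
\E_0A_t^2\le2\upsilon^2\rho^{-1}n^{-2}\ave_{ij}\xi_r^2|a|^2\le8\upsilon^2R\|a\|_{(t)}^2/(nd).
\]
For $p=1$, apply Minkowski's inequality over $t$. For $p=2$, the $A_t$ are uncorrelated.
\end{proof}

\begin{lemma}\label{lem:key}
Let $0\le m\le K$, and suppose that $u_1,\dots,u_m$ and the data in fold $r$ are mutually independent. Put $\eps_m=\eps$ for $m\le1$ and $\eps_m=1$ for $m\ge2$. Then
\[
\|F_{r,m}[u_1,\dots,u_m]\|_\star\le C^{m+1}\eps_m\prod_{l=1}^m\|u_l\|_\star.
\]
\end{lemma}

\begin{proof}
Let $z$ be near $\eta^*(\omega)$ and let $v$ be a unit vector. Then $f(z+sv)-f(z)$ is a cubic in $s$ with bounded coefficients and no constant term. By Assumption~\ref{as:lik}, the Taylor coefficients of $\ell_\omega(f(z+sv))$ of orders $1$ to $K+2$ are dominated by those of $Z_\omega\sum_{k\ge1}\{C(s+s^2+s^3)\}^k$. Polarization then gives
\begin{equation}\label{eq:comp}
\|D^{m+1}(\ell_\omega\circ f)(z)\|/m!\le C^{m+1}Z_\omega,\qquad0\le m\le K+1.
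\end{equation}

Write $F_{r,m}=P_r(B_m+N_m)$. Here $N_m$ is the centered part of $D^mG_r(\check\eta)/m!$. For $m\ne1$, $B_m$ is its mean, and $B_1=H(\check\eta,\xi_r)+\E_0DG_r(\check\eta)$.

\emph{The factor $P_r$.} In the natural coordinates of $\cH$, the bound on $\|P_r\|_\infty$ says that $P_r$ has bounded absolute row sums. So $\sz(P_ru)\le C\sz(u)$ by Minkowski's inequality. Since $P_r$ is self-adjoint and bounded in $|\cdot|_p$, also $\sv(P_ru)\le C\sv(u)$.

\emph{The centered part.} We have $N_m[u_1,\dots,u_m]=\Pi(\rho^{-1}\xi_rY)$, where, given the $u_l$, the $Y_\omega$ are centered and independent between clusters. By \eqref{eq:comp} and independence, $\E_0|Y_\omega|^2\le C^{2m+2}\rho\prod_l\sz(u_l)^2$. Lemma~\ref{lem:noise} and $\sqrt{R/d}\le C\eps$ give
\[
\|N_m[u_1,\dots,u_m]\|_\star\le C^{m+1}\eps\prod_l\sz(u_l).
\]

\emph{The mean part.} Put $\check x=f(\check\eta)$. Assumption~\ref{as:lik} gives
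\[
|\E_0\ell_\omega'(\check x_\omega)|+|\rho w_\omega(\check x_\omega)+\E_0\ell_\omega''(\check x_\omega)|\le C\rho\eps.
\]
Together with $\|\nabla Q(\check\eta)\|_\infty\le C\eps$, this shows that $\|B_0\|_\star\le C\eps$. In $B_1$ the penalty cancels, so $B_1\delta=\Pi(\xi_r\Xi\delta)$ with matrices $\Xi_\omega$ of norm at most $C\eps$. For $m\ge2$, $B_m$ is the sum of a term of the form \eqref{eq:Q} and a term $\Pi(\xi_r\Xi[\cdot,\dots,\cdot])$, with multilinear maps $\Xi_\omega$ of norm at most $C^{m+1}$.

Let $m\ge1$, and let $v,u_2,\dots,u_m$ be independent. Apply Minkowski's inequality to each average, and factor the second moment of each product. This yields the pointwise bound
\begin{equation}\label{eq:ker}
\big\{\E_0|B_m[v,u_2,\dots,u_m]|^2\big\}^{1/2}\le C^{m+1}\eps_m\,\cA\{(1+\xi_r)\bar v\}\prod_{l\ge2}\sz(u_l).
\end{equation}
With $v=u_1$ and \eqref{eq:A}, we get $\sz(B_m[u_1,\dots,u_m])\le C^{m+1}\eps_m\prod_l\sz(u_l)$.

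The form $\langle a,B_m[u_1,\dots,u_m]\rangle$ is symmetric in its $m+1$ arguments. It thus equals $\langle B_m[a,u_{-l}],u_l\rangle$, where $u_{-l}$ omits $u_l$. The Efron--Stein inequality bounds the variance of a function of independent variables by the sum of its expected conditional variances in each variable. Here it gives
\[
\Var_0\langle a,B_m[u_1,\dots,u_m]\rangle\le\frac R{nd}\sum_l\sv(u_l)^2\,\E_0|B_m[a,u_{-l}]|_p^2.
\]
By Minkowski's inequality, $\E_0|u|_p^2\le|\bar u|_p^2$ for any random $u$. So \eqref{eq:ker} with $v=a$, followed by \eqref{eq:A}, gives
\[
\sv(B_m[u_1,\dots,u_m])\le C^{m+1}\eps_m\sum_l\sv(u_l)\prod_{l'\ne l}\sz(u_{l'}).
\]
Expanding $\prod_l\{\sz(u_l)+\eps\,\sv(u_l)\}$ now proves the lemma.
\end{proof}

We need three facts about a rooted ordered tree with $\nu$ vertices. The numbers of children sum to $\nu-1$. Consequently, at least $\lfloor\nu/2\rfloor+1$ vertices have at most one child. Finally, there are at most $4^\nu$ such trees. Distinct vertices of $\tau\in\mathcal T$ use distinct folds, so induction with Lemma~\ref{lem:key} gives
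\begin{equation}\label{eq:tree}
\|W_r(\tau)\|_\star\le C^\nu\eps^{\lfloor\nu/2\rfloor+1}.
\end{equation}

\begin{lemma}\label{lem:bias}
$\|\E_0\hat\eta-\eta^*\|_\infty\le(C\eps)^{K+1}$.
\end{lemma}

\begin{proof}
Put $\Delta=\eta^*-\check\eta$ and $\bar F_{r,m}=\E_0F_{r,m}$. Lemma~\ref{lem:key}, applied to non-random arguments, shows that $\bar F_{r,m}$ has multilinear norm at most $C^{m+1}\eps_m$ with respect to $\|\cdot\|_\infty$.

Since $\E_0G_r(\eta^*)=0$, we have $\E_0F_r(\Delta)=\Delta$ for every $r$. Taylor's formula, \eqref{eq:Q} and \eqref{eq:comp} give
\begin{equation}\label{eq:fix}
\Delta=\sum_{m=0}^K\bar F_{r,m}[\Delta,\dots,\Delta]+\varrho_r,\qquad\|\varrho_r\|_\infty\le(C\eps)^{K+1}.
\end{equation}

Fix $r$, and start from a single vertex labeled $\Delta$. At step $s=0,\dots,R-1$, consider each term that contains a $\Delta$ and no remainder $\varrho$. Replace its first $\Delta$, in depth-first order, by the right side of \eqref{eq:fix} for fold $r+s$, and expand by multilinearity. The sum of all terms remains equal to $\Delta$.

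By induction, each term considered at step $s$ is a tree whose vertices $0,\dots,s-1$ carry maps from folds $r,\dots,r+s-1$, and whose other vertices are leaves labeled $\Delta$. The vertex replaced is thus vertex $s$. An ordered tree is determined by the numbers of children of its vertices in depth-first order. After $R$ steps we therefore have three kinds of terms.

First, there are the trees with no $\Delta$ and no $\varrho$. Each $\tau\in\mathcal T$ occurs exactly once. By independence of the folds and multilinearity, its value is $\E_0W_r(\tau)$.

Second, there are trees with some $\Delta$ and no $\varrho$. They have at least $R+1=2K$ vertices, and each occurs at most once. As $\|\Delta\|_\infty\le C\eps$, their total norm is at most
\[
\sum_{\nu\ge2K}4^\nu C^\nu\eps^{\lfloor\nu/2\rfloor+1}\le(C\eps)^{K+1}.
\]

Third, there are trees with one leaf labeled by a remainder. Each tree with a marked leaf occurs at most once, so their total norm is at most
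\[
(C\eps)^{K+1}\sum_{\nu\ge1}\nu4^\nu C^\nu\eps^{\lfloor\nu/2\rfloor}\le(C\eps)^{K+1},
\]
after enlarging $C$. Averaging over $r$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Put $b=H^{-1}a$, so that $|b|_p\le C|a|_p$. Let $v\in\cH$ be non-random, and put $T_e(v)=(ndT)^{-1}\sum_{\omega\in e}Z_\omega|v(\omega)|$. Then
\begin{equation}\label{eq:mom}
\sum_e\E T_e(v)^2\le\frac{C|v|_p^2}{nd},\qquad\sum_e\E T_e(v)^4\le\frac{C|v|_p^4}{n^2d^3}.
\end{equation}
Indeed, a single layer contributes at most $CT^{-2}\|v\|_{(t)}^2/(nd)$ to the first sum. By \eqref{eq:spike}, it contributes at most $CT^{-4}\|v\|_{(t)}^4/(n^2d^3)$ to the second. The layers are combined by Minkowski's inequality if $p=1$, and by addition if $p=2$. Since $|S_e(a)|\le CT_e(b)$, the bound on $\sigma(a)$ follows.

By Lemma~\ref{lem:bias}, the conditional bias of $\langle a,\hat\eta\rangle$ is at most $(C\eps)^{K+1}|a|_1$. It remains to study the centered terms.

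Consider a tree with $\nu\ge2$ vertices. By \eqref{eq:tree}, the conditional standard deviation of $\langle a,W_r(\tau)\rangle$ is at most $C^\nu\eps^{\lfloor\nu/2\rfloor}|a|_p\sqrt{R/(nd)}$. This variable uses $\nu$ consecutive folds, so it is uncorrelated with all but at most $2\nu-1$ of its $R$ shifts. Averaging over $r$ therefore multiplies the bound by $\sqrt{2\nu/R}$. Summed over all such trees, the standard deviation is at most
\[
\frac{|a|_p}{\sqrt{nd}}\sum_{\nu\ge2}\sqrt{2\nu}\,4^\nu C^\nu\eps^{\lfloor\nu/2\rfloor}\le\frac{C\eps|a|_p}{\sqrt{nd}}.
\]

The tree with one vertex contributes $R^{-1}\sum_r\langle P_ra,\Pi(\rho^{-1}\xi_r\check Y)\rangle$, where
\[
\check Y_\omega=\{\ell_\omega'(\check x_\omega)-\E_0\ell_\omega'(\check x_\omega)\}\nabla f(\check\eta(\omega)).
\]
Replace $\check Y_\omega$ by $Y_\omega^*=\ell_\omega'(x_\omega^*)\nabla f(\eta^*(\omega))$, and $P_ra$ by $b$. We have $\E_0|\check Y_\omega-Y_\omega^*|^2\le C\rho\eps^2$ and $|P_ra-b|_p\le C(\sqrt\kappa+\eps)|a|_p$. By Lemma~\ref{lem:noise} and independence of the folds, the change is centered and has standard deviation at most $C(\sqrt\kappa+\eps)|a|_p/\sqrt{nd}$.

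The resulting term is $(1-\kappa)^{-1}\sum_eS_e(a)$, summed over the clusters outside $\mathcal P_1\cup\mathcal P_2$. The split is independent of the data, so unconditionally this term differs from $S(a)$ by a variable with second moment $\kappa\sigma^2(a)/(1-\kappa)$. This proves the main inequality.

Finally, let $K=\lceil L\rceil$ and $C\eps\le e^{-1}$. Then
\[
(C\eps)^{K+1}|a|_1\le C\eps(nT)^{-1}\sqrt T|a|_2\le C\eps|a|_p/\sqrt{nd}.\qedhere
\]
\end{proof}

\section{Proofs of the inferential results}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Here $\kappa\to0$ and $\eps=(L/d)^{2/5}\to0$. In case (B), $\eps^3=(L/n)^{6/5}=o(1/n)$. In both cases, Theorem~\ref{thm:exp} gives $\langle a,\hat\eta-\eta^*\rangle=S(a)+o_p(\sigma(a))$.

By \eqref{eq:mom} and non-degeneracy, $\sum_e\E S_e(a)^4=O(\sigma^4(a)/d)$. Lyapunov's theorem gives $S(a)/\sigma(a)\xrightarrow{d}N(0,1)$, and Chebyshev's inequality gives $\sum_eS_e(a)^2/\sigma^2(a)\xrightarrow{p}1$. The pilot clusters contribute $\kappa$ to the expectation of this ratio, so they may be dropped.

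Let $b=H^{-1}a$ and $\check b=H(\check\eta,1)^{-1}a$. On $\cE$, we have $|\check b-b|_p\le C\eps|a|_p$ and
\[
|\hat S_e(a)-S_e(a)|\le CT_e(\check b-b)+C\eps T_e(b).
\]
Apply \eqref{eq:mom} conditionally to the clusters outside the pilot. It gives $\sum_e\{\hat S_e(a)-S_e(a)\}^2=O_p(\eps^2\sigma^2(a))$. The triangle inequality yields $\hat\sigma(a)/\sigma(a)\xrightarrow{p}1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:var}]
We use the notation of Section~\ref{sec:info}. The kernel of $\Gamma$ contains all directions with
\begin{gather*}
\dot\theta_i=u_0+U_1\theta_i,\qquad\dot\phi_j=v_0+U_2\phi_j,\qquad\dot\Lambda_t=-U_1^\top\Lambda_t-\Lambda_tU_2,\\
\dot\beta_{it}=c_t-\theta_i^\top\Lambda_tv_0,\qquad\dot\alpha_{jt}=-c_t-u_0^\top\Lambda_t\phi_j.
\end{gather*}
These form a space of dimension $k_1^2+k_2^2+k_1+k_2+T$, which is the number of constraints. By coercivity, $\ker\Gamma\cap\cN=\{0\}$. Hence $\cH=\ker\Gamma\oplus\cN$.

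Let $b_1$ be the component of $b=H^{-1}a$ in $\cN$. For $\delta\in\cN$ we have $\langle a,\delta\rangle=\langle\cI b,\delta\rangle=\langle\cI b_1,\delta\rangle$. By the Cauchy--Schwarz inequality,
\[
ndT\,V(a)=\langle b_1,\cI b_1\rangle=\langle b,\cI b\rangle=\ave\{w(\Gamma b)^2\}.
\]
Parts 1 and 2 now follow from \eqref{eq:S}.

For part 3, let $\cH_0$ consist of the directions with $\dot\theta=0$, $\dot\phi=0$ and $\ave_j\dot\alpha_{jt}=0$ for all $t$. On $\cH_0$ we have $\|\Gamma\delta\|_{(t)}=\|\delta\|_{(t)}$. The compression $\cI_0$ of $\cI$ to $\cH_0$ is thus block diagonal over layers, with spectrum in $[c,C]$. Put $b_0=\cI_0^{-1}a$. Then $ndT\,V_0(a)=\langle b_0,\cI b_0\rangle\asymp\|a\|^2=T|a|_2^2$, and $|b_0|_1\le C|a|_1$.

The vector $\cI b_0-a$ is orthogonal to $\cH_0$ and to the shifts $(\dot\beta_{it},\dot\alpha_{jt})=(c_t,-c_t)$. It therefore has only $\theta$ and $\phi$ blocks, and these have norm at most $C|b_0|_1$. Also $\|D^2Q(\eta^*)b_0\|\le C|b_0|_1$. So $\|Hb_0-a\|\le C|a|_1$, and coercivity gives $\|b-b_0\|\le C|a|_1$. The claim follows from the triangle inequality for the seminorm $\langle\cdot,\cI\,\cdot\rangle^{1/2}$.
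\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:entry} and \ref{cor:test}]
By Proposition~\ref{prop:var}, it suffices to show that $nd\,V(a)\ge c|a|_p^2$. For an entry of $\Lambda_t$ and $T\ge T_0$, this is part 3 of that proposition. If $a\in\cN$, taking $\delta=a$ gives $nd\,V(a)\ge c|a|_2^2$. When $T=1$, Assumption~\ref{as:id} forces $\Lambda_1^*$ to be diagonal, and its diagonal entries have $a\in\cN$.

For a coordinate of $\theta_i$, the vector $a$ equals $n$ in that coordinate and vanishes elsewhere, so $|a|_2^2=n/T$. Let $\delta$ be its residual after regression on $(\one,\Theta^*)$. Then $\delta\in\cN$, $\|\delta\|^2\le n$ and $\langle a,\delta\rangle=n-1-|\theta_i^*|^2$. Hence $V(a)\ge c/(dT)$, as required. The same holds for $\phi_j$.

If $\Lambda_t^*=\Lambda_{t'}^*$, then $a_B\in\cN$ for every $B$, and $|a_B|_1\asymp|a_B|_2\asymp|B|$. So Theorem~\ref{thm:clt} applies to each $B\ne0$, and the form $nd\,\sigma^2(a_B)$ has eigenvalues in $[c,C]$. Pass to a subsequence along which this form converges. The Cram\'er--Wold device and polarization then give the $\chi^2$ limit.
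\end{proof}

\section{Proof of Theorem~\ref{thm:low}}

Let $s_i=1$ for $i\le n/2$ and $s_i=-1$ otherwise. For $z_1,\dots,z_n\in[2,3]$, take all layers to be copies of one network with independent edges and
\[
x_{ij}=\tfrac12(1+s_is_j)\log z_i.
\]
Put $v_i=\frac12s_i\log z_i$ and $\bar v=\ave_iv_i$. This is model \eqref{eq:model} with
\[
\Lambda^2=\ave_i(v_i-\bar v)^2,\quad\theta_i=(v_i-\bar v)/\Lambda,\quad\phi_j=s_j,\quad\beta_i=\tfrac12\log z_i,\quad\alpha_j=\bar vs_j.
\]
We have $0.34\le\Lambda\le0.55$ and $|\theta_i|\le4$, so Assumption~\ref{as:id} holds. The counts $\sum_{j:s_j=s_i}y_{ij}$, $i\in[n]$, are sufficient. They are independent Poisson variables with means $dz_i/2$.

Let $m=\lfloor(\zeta/3)\log n\rfloor$. Let $\mu_0$ and $\mu_1$ be the laws of $2+l/m$, where $l$ is Binomial$(m,1/2)$ conditioned to be even and odd, respectively. For smooth $\varphi$, the integral formula for an $m$th finite difference gives
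\begin{equation}\label{eq:diff}
\int\varphi\,d(\mu_0-\mu_1)=2(-2m)^{-m}\,\E\varphi^{(m)}(z),
\end{equation}
where $z-2$ is the average of $m$ independent uniform variables on $[0,1]$. We compare the two priors under which the $z_i$ are drawn independently from $\mu_0$ or from $\mu_1$.

The Poisson mass function satisfies $\partial_\lambda\pi_\lambda(y)=\pi_\lambda(y-1)-\pi_\lambda(y)$. Hence $\sum_y|\partial_z^m\pi_{dz/2}(y)|\le d^m$. By \eqref{eq:diff}, the two mixture laws of one count are within total variation distance $(d/2m)^m$. If $c_\zeta=(\zeta/3)e^{-12/\zeta}$, this is at most $n^{-2}$ for large $n$. The two laws of the full data are then within distance $1/n$.

For $\varphi(z)=\log^2z$, we have
\[
\varphi^{(m)}(z)=2(-1)^m(m-1)!\,z^{-m}\Big(\sum_{k<m}\frac1k-\log z\Big).
\]
For $m\ge4$, this has constant sign on $[2,3]$ and absolute value at least $(m-1)!\,3^{-m}$. Using \eqref{eq:diff} and $m!\ge(m/e)^m$, we obtain
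\[
\Big|\int\log^2z\,d(\mu_0-\mu_1)\Big|\ge(6e)^{-m}/m\gg n^{-\zeta},
\]
because $6e<e^3$.

Under the prior $\mu_k$, we have $\Lambda^2=\frac14\int\log^2z\,d\mu_k+O_p(n^{-1/2})$. The two priors thus concentrate $\Lambda$, within $o_p(n^{-\zeta})$, at points whose distance is much larger than $n^{-\zeta}$. Any estimator defines a test between the two mixtures, by choosing the point nearer to $|\hat\Lambda|$. The two error probabilities of this test sum to at least $1-1/n$. Hence, under one of the priors, $\min_\pm|\hat\Lambda\pm\Lambda|>n^{-\zeta}$ with probability at least $1/2-o(1)$. \qed

\end{document}
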